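# A Short Proof of Asymptotic Normality for Robust Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the central limit theorem for Roica, a prediction-powered estimator that tolerates adversarial corruption of the unlabeled sample. The existing proof depends on a sub-Gaussian error bound for robust mean estimation, a Donsker theorem, and the rate theory of M-estimators. We need none of these. One algebraic identity compares the robust mean with the average of the sample before corruption. One law of large numbers for difference quotients gives both the rate of the initial estimator and the expansion of the Newton step. The proof keeps the full range of $o(N/n)$ outliers, adds no moment or smoothness condition, and does not require the labeled and unlabeled samples to be independent.

## 1 Introduction

Prediction-powered inference (PPI) combines $n$ labeled observations with model predictions on $N$ unlabeled ones (Angelopoulos et al., 2023). The unlabeled points enter through an average, so even one corrupted point can invalidate the inference. The paper *Robust Prediction-Powered Inference under Data Corruption* (Anonymous, n.d.), called the source paper below, uses a robust mean instead and names the resulting estimator Roica. Its Theorem 1 states that, when $n/N\to0$ and $o(N/n)$ points are corrupted, Roica has the same Gaussian limit as PPI on clean data.

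The proof given there imports three substantial results:

1. A high-probability bound on the distance from the robust mean to the population mean. This is its Lemma 1, which is stated without proof.
2. The Donsker property of Lipschitz classes and the resulting equicontinuity (van der Vaart, 1998, Example 19.7 and Lemma 19.24).
3. The $\sqrt n$-consistency of the supervised M-estimator.

Two choices make these imports unnecessary. First, we compare the robust mean with the *sample* mean before corruption. This comparison is deterministic, so it holds at a data-dependent parameter and against any adversary. Second, we work only at distance $O(n^{-1/2})$ from the target. At that scale, a fixed finite net does the work of chaining, and convexity keeps the initial estimator within range.

Our contributions are the following:

- We prove the theorem from two short lemmas, both proved in full. Beyond elementary inequalities, we use only dominated convergence, the i.i.d. central limit theorem and Slutsky's lemma.
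- We remove two hypotheses: independence of the two samples, and nonsingularity of the covariance of the imputed gradient.
- We show that the argument covers both the optimization problem that defines the robust mean and the iterative filter used to implement it.

## 2 Problem Formulation and Related Works

The labeled observations $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. copies of $Z=(X,Y)$. The loss $\ell_\theta(Z)$ is convex in $\theta$ on a compact convex set $\Theta\subset\mathbb R^d$, with $d$ fixed. We write $g_\theta=\nabla\ell_\theta$. The target $\theta^*$ minimizes the expected loss and satisfies $\mathbb E g_{\theta^*}(Z)=0$. Norms are Euclidean for vectors and operator norms for matrices.

**Definition 1 (Adversarial contamination).** The clean points $X_1^c,\dots,X_N^c$ are i.i.d. copies of $X$. The observed points $\widetilde X_1,\dots,\widetilde X_N$ satisfy $\widetilde X_i=X_i^c$ outside an index set $\mathcal O$. Both $\mathcal O$ and the replacement values may depend on all the data. We put $\epsilon_*=|\mathcal O|/N$.

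Fix a predictor $f$ and an imputed gradient $\phi_\theta(x,f(x))\in\mathbb R^d$, abbreviated to $\phi_\theta(x)$. The PPI gradient on clean data is

$$
\widehat G^{c}(\theta)=\frac1n\sum_{i=1}^n g_\theta(Z_i)-\frac1n\sum_{i=1}^n\phi_\theta(X_i)+\frac1N\sum_{i=1}^N\phi_\theta(X_i^c). \tag{1}
$$

The choice $\phi=0$ gives the gradient of the supervised loss $L_n(\theta)=n^{-1}\sum_i\ell_\theta(Z_i)$.

**Robust means.** Sub-Gaussian bounds of the kind used in the source paper come from stability theory; see Diakonikolas et al. (2020) and Oliveira et al. (2026). We use only an older deterministic principle: two distributions with bounded covariances that share most of their mass have close means. It underlies the notion of resilience (Steinhardt et al., 2018) and appears in sharp form in Zhu et al. (2022, Lemmas 2.2 and 2.3). Our Lemma 1 is an instance of this principle, and we claim no new inequality. We apply it directly to the whole clean sample. This avoids a separate analysis of the surviving points, which the adversary selects and which need not be i.i.d.

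**One-step estimators.** The closest result for clean data is Gan et al. (2024, Theorem 1). It assumes a $\sqrt n$-consistent initial estimator and uses the Donsker property. Local linearization of one-step estimators is classical (van der Vaart, 1998, Section 5.7). Our finite-net step is the standard passage from pointwise to uniform convergence under a random Lipschitz bound (Newey, 1991). The localization by convexity follows an idea of Hjort and Pollard (1993).

We know of no proof of the Roica theorem other than the source paper's. What we add is the observation that these elementary devices suffice for the whole theorem.

## 3 Methodology: The Roica Estimator

This section recalls the estimator of the source paper.

### 3.1 The robust mean

Let $\Delta_{N,\epsilon}$ be the set of probability vectors $w\in\mathbb R^N$ with $w_i\le 1/\{N(1-\epsilon)\}$ for every $i$. For points $z_1,\dots,z_N\in\mathbb R^d$, put

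$$
\mu_w=\sum_i w_iz_i,\qquad \Sigma_w=\sum_i w_i(z_i-\mu_w)(z_i-\mu_w)^\top .
$$

Given a tuning parameter $\epsilon\ge\epsilon_*$, the robust mean is

$$
\mathcal R(z_1,\dots,z_N)=\mu_{\widehat w},\qquad \widehat w\in\operatorname*{arg\,min}_{w\in\Delta_{N,\epsilon}}\|\Sigma_w\|. \tag{2}
$$

### 3.2 The one-step update

Define $\widehat G^{\mathcal R}(\theta)$ by replacing the last average in (1) with $\mathcal R(\phi_\theta(\widetilde X_1),\dots,\phi_\theta(\widetilde X_N))$. Let $\hat\theta_0$ minimize $L_n$ over $\Theta$, and let $\widehat H$ estimate $H=\mathbb E\nabla^2\ell_{\theta^*}(Z)$. The Roica estimator is

$$
\hat\theta^{\mathcal R}=\hat\theta_0-\widehat H^{-1}\widehat G^{\mathcal R}(\hat\theta_0). \tag{3}
$$

Minimizers may be selected in any measurable way, and (3) may be defined arbitrarily when $\widehat H$ is singular.

## 4 Theoretical Results

**Assumption 1 (Regularity conditions).**

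(a) $\theta^*$ lies in the interior of $\Theta$.

(b) The Hessian $\nabla^2\ell_{\theta^*}(Z)$ exists almost surely, its mean $H$ is nonsingular, and $\widehat H\to H$ in probability.

(c) $g_{\theta^*}(Z)$ and $\phi_{\theta^*}(X)$ have finite second moments.

(d) On an open ball $B\subset\Theta$ centered at $\theta^*$, the maps $\theta\mapsto g_\theta(Z)$ and $\theta\mapsto\phi_\theta(X)$ are Lipschitz with square-integrable constants $K_1(Z)$ and $K_2(X)$. We take the radius of $B$ to be at most 1.

Each condition is part of the source paper's Assumption 2 or of its definition of $H$. We do not use its Assumption 1 or its condition that $\operatorname{Cov}(\phi_{\theta^*})$ be nonsingular.

The first lemma accounts for the corruption and involves no probability.

**Lemma 1 (Comparison with the clean average).** *Let $x_1,\dots,x_N\in\mathbb R^d$ have mean $\bar x$ and covariance $S=N^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. Suppose $z_i=x_i$ for $i\notin\mathcal O$, where $|\mathcal O|/N\le\epsilon\le1/4$. Then every $w\in\Delta_{N,\epsilon}$ satisfies*

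$$
\|\mu_w-\bar x\|\le3\sqrt\epsilon\,\big(\|\Sigma_w\|^{1/2}+\|S\|^{1/2}\big). \tag{4}
$$

*Moreover, every minimizer in (2) satisfies $\|\mu_{\widehat w}-\bar x\|\le7\sqrt{\epsilon\|S\|}$.*

The second lemma concerns only clean data. Write $\theta_h=\theta^*+h/\sqrt n$ and

$$
R_n(h)=\sqrt n\,\{\widehat G^c(\theta_h)-\widehat G^c(\theta^*)\}-Hh .
$$

**Lemma 2 (Local linearity).** *Under Assumption 1, for each fixed $M>0$,*

$$
\mathbb E\sup_{\|h\|\le M}\|R_n(h)\|\to0\qquad\text{as } n,N\to\infty .
$$

Together they give the main theorem.

**Theorem 1.** *Let Assumption 1 hold, with $n\to\infty$, $n/N\to0$ and $|\mathcal O|=o(N/n)$. Let the tuning parameter satisfy $\epsilon\ge\epsilon_*$ and $n\epsilon\to0$. Then*

$$
\sqrt n\,(\hat\theta^{\mathcal R}-\theta^*)\xrightarrow{d}\mathcal N_d\big(0,\;H^{-1}\Sigma_\Delta H^{-1}\big),\qquad \Sigma_\Delta=\operatorname{Cov}\{\phi_{\theta^*}(X)-g_{\theta^*}(Z)\}. \tag{5}
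$$

The lemmas are proved in Appendix A and the theorem in Appendix B.

**The tuning condition.** The source paper fixes its tuning just before its Lemma 1, taking $\epsilon\asymp\epsilon_*+\log(1/\tau)/N$ for a failure probability $\tau$. Since $n\epsilon_*\to0$ and $n/N\to0$, this choice satisfies $n\epsilon\to0$ for every fixed $\tau$. If $\tau$ varies, then $n\epsilon\to0$ holds exactly when the error bound in that lemma is $o(n^{-1/2})$, as the original proof requires. Theorem 1 therefore contains the original theorem.

Some restriction on $\epsilon$ is necessary. Take $Y=X\sim\mathrm{Bernoulli}(1/4)$, $f(x)=x$, $\ell_\theta=(\theta-Y)^2/2$, $\phi_\theta(x)=\theta-x$ and $\widehat H=1$. With no outliers and $\epsilon=1/3$, rule (2) discards all the ones with probability tending to one. It then returns $\hat\theta^{\mathcal R}=0$, although $\theta^*=1/4$.

**Corollary 1 (Confidence region).** *In the setting of Theorem 1, suppose $\Sigma_\Delta$ is nonsingular. Let $\widehat\Sigma$ be the sample covariance of the vectors $\phi_{\hat\theta_0}(X_i)-g_{\hat\theta_0}(Z_i)$. Then*

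$$
\mathcal C_\alpha=\Big\{\theta:\ n\big\|\widehat\Sigma^{-1/2}\widehat H(\hat\theta^{\mathcal R}-\theta)\big\|^2\le\chi^2_{d,1-\alpha}\Big\}
$$

*contains $\theta^*$ with probability tending to $1-\alpha$.*

Display (10) of the source paper standardizes by $H^{-1}\Sigma^{-1/2}$. This appears to be a misprint, since (5) calls for $\Sigma_\Delta^{-1/2}H$.

## 5 Concluding Remarks

The limit theorem for Roica rests on two facts. Corruption and reweighting move the clean average by $O_P(\sqrt\epsilon)$, and the clean gradient is asymptotically linear at scale $n^{-1/2}$. Neither fact needs exponential concentration or empirical process theory.

We do not recover the finite-sample sub-Gaussian bound in the source paper's Lemma 1, because the limit theorem does not need it. Like the original theorem, ours makes no claim about a fixed positive contamination fraction or about choosing $\epsilon$ by cross-validation.

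## References

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382(6671):669–674, 2023.

Anonymous. Robust prediction-powered inference under data corruption. Manuscript under double-blind review, n.d.

I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. In *ICML*, PMLR 70, pp. 999–1008, 2017.

I. Diakonikolas, D. M. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618, 2020.

F. Gan, W. Liang, and C. Zou. Prediction de-correlated inference: A safe approach for post-prediction inference. *Australian & New Zealand Journal of Statistics*, 66(4):417–440, 2024. Numbering follows arXiv:2312.06478.

N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

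W. K. Newey. Uniform convergence in probability and stochastic equicontinuity. *Econometrica*, 59(4):1161–1167, 1991.

R. I. Oliveira, Z. F. Rico, and P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In *Innovations in Theoretical Computer Science*, 2018.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

B. Zhu, J. Jiao, and J. Steinhardt. Robust estimation via generalized quasi-gradients. *Information and Inference*, 11(2):581–636, 2022. Numbering follows arXiv:2005.14073.

B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, and M. I. Jordan. Byzantine-robust federated learning with optimal statistical rates. In *AISTATS*, PMLR 206, pp. 3151–3178, 2023.

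## A Proofs of the Lemmas

*Proof of Lemma 1.* Put $u_i=(1-\epsilon)w_i$ for $i\notin\mathcal O$ and $u_i=0$ for $i\in\mathcal O$. Since $(1-\epsilon)w_i\le1/N$ for every $i$,

$$
0\le u_i\le\min(w_i,1/N),\qquad m:=\sum_iu_i\ge1-\epsilon-|\mathcal O|/N\ge1-2\epsilon .
$$

Because $u_iz_i=u_ix_i$ for every $i$, expanding the sums gives

$$
m(\mu_w-\bar x)=\sum_i(w_i-u_i)(z_i-\mu_w)-\sum_i\Big(\frac1N-u_i\Big)(x_i-\bar x).
$$

In each sum the coefficients are nonnegative and total $1-m$. They are at most $w_i$ in the first sum and at most $1/N$ in the second. Project onto any unit vector and apply Cauchy–Schwarz to each sum to get

$$
m\|\mu_w-\bar x\|\le\sqrt{1-m}\,\big(\|\Sigma_w\|^{1/2}+\|S\|^{1/2}\big).
$$

Since $m\ge1/2$ and $1-m\le2\epsilon$, this proves (4).

The uniform weight vector $v$ on the complement of $\mathcal O$ belongs to $\Delta_{N,\epsilon}$, and

$$
\Sigma_v\preceq\sum_iv_i(x_i-\bar x)(x_i-\bar x)^\top\preceq\frac{S}{1-\epsilon}.
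$$

Hence $\|\Sigma_{\widehat w}\|\le\frac43\|S\|$, and (4) gives the last claim. □

*Proof of Lemma 2.* Take $n$ large enough that $\theta_h\in B$ whenever $\|h\|\le M$. By (1), $R_n(h)+Hh$ is a signed sum of three i.i.d. averages of the difference quotients

$$
\sqrt n\,(g_{\theta_h}-g_{\theta^*})\qquad\text{and}\qquad\sqrt n\,(\phi_{\theta_h}-\phi_{\theta^*}).
$$

These vanish at $h=0$ and are Lipschitz in $h$, with constants $K_1$ and $K_2$ respectively.

Fix $h$. The quotients are bounded in norm by $MK_1$ and $MK_2$, so each average differs from its mean by $O(n^{-1/2}+N^{-1/2})$ in $L^2$. The means of the two $\phi$ averages cancel. The mean of the $g$ average tends to $Hh$ by dominated convergence. Thus $\mathbb E\|R_n(h)\|\to0$.

Now let $F$ be a finite $\eta$-net of the ball $\{\|h\|\le M\}$. The Lipschitz bounds give

$$
\mathbb E\sup_{\|h\|\le M}\|R_n(h)\|\le\sum_{h\in F}\mathbb E\|R_n(h)\|+\eta\,\big(\mathbb EK_1+2\mathbb EK_2+\|H\|\big).
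$$

Let $n,N\to\infty$, and then let $\eta\to0$. □

## B Proof of Theorem 1

*Proof.* Put $\hat h=\sqrt n(\hat\theta_0-\theta^*)$.

**Step 1: $\hat h=O_P(1)$.** By convexity and nonsingularity, the smallest eigenvalue $\lambda$ of $H$ is positive. Let $R_n^0$ denote $R_n$ for the choice $\phi=0$.

Suppose $\|\hat h\|>M$, and put $h=M\hat h/\|\hat h\|$. The convex function $L_n$ is nonincreasing along the segment from $\theta^*$ to its minimizer $\hat\theta_0$. The point $\theta_h$ lies on this segment, and lies in $B$ for large $n$. Therefore

$$
0\ge\sqrt n\,h^\top\nabla L_n(\theta_h)\ge\lambda M^2-M\|\sqrt n\,\nabla L_n(\theta^*)\|-M\sup_{\|t\|\le M}\|R_n^0(t)\| .
$$

Since $\mathbb Eg_{\theta^*}=0$, we have $\mathbb E\|\sqrt n\,\nabla L_n(\theta^*)\|^2=\mathbb E\|g_{\theta^*}\|^2$. Markov's inequality and Lemma 2 now yield

$$
\limsup_{n}\mathbb P(\|\hat h\|>M)\le\frac{(\mathbb E\|g_{\theta^*}\|^2)^{1/2}}{\lambda M},
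$$

which tends to zero as $M\to\infty$.

**Step 2: the corruption is negligible.** Apply Lemma 1 to $x_i=\phi_{\hat\theta_0}(X_i^c)$ and $z_i=\phi_{\hat\theta_0}(\widetilde X_i)$. By Step 1, $\hat\theta_0\in B$ with probability tending to one. On that event,

$$
\|S\|\le\frac1N\sum_i\|x_i\|^2\le\frac1N\sum_i\big\{\|\phi_{\theta^*}(X_i^c)\|+K_2(X_i^c)\big\}^2 .
$$

The right side has a fixed finite mean, so $\|S\|=O_P(1)$. Hence

$$
\sqrt n\,\big\|\widehat G^{\mathcal R}(\hat\theta_0)-\widehat G^c(\hat\theta_0)\big\|\le7\sqrt{n\epsilon\|S\|}=o_P(1). \tag{6}
$$

**Step 3: the Newton step cancels $\hat h$.** Step 1 and Lemma 2 give $R_n(\hat h)=o_P(1)$. By (3) and (6),

$$
\begin{aligned}
\widehat H\sqrt n\,(\hat\theta^{\mathcal R}-\theta^*)
&=(\widehat H-H)\hat h-\sqrt n\,\widehat G^c(\theta^*)-R_n(\hat h)+o_P(1)\\
&=-\sqrt n\,\widehat G^c(\theta^*)+o_P(1).
\end{aligned}
$$

With $\Phi=\mathbb E\phi_{\theta^*}(X)$,

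$$
-\sqrt n\,\widehat G^c(\theta^*)=\frac1{\sqrt n}\sum_{i=1}^n\{\phi_{\theta^*}(X_i)-g_{\theta^*}(Z_i)-\Phi\}-\frac{\sqrt n}{N}\sum_{i=1}^N\{\phi_{\theta^*}(X_i^c)-\Phi\}.
$$

The first term converges in distribution to $\mathcal N_d(0,\Sigma_\Delta)$ by the central limit theorem. The second has mean square $O(n/N)$, which tends to zero. Slutsky's lemma gives (5). □

*Proof of Corollary 1.* By Assumption 1(d), replacing $\hat\theta_0$ with $\theta^*$ changes the vectors defining $\widehat\Sigma$ by $O_P(1)\|\hat\theta_0-\theta^*\|=o_P(1)$ in root mean square. By Cauchy–Schwarz, their first and second sample moments change by $o_P(1)$. The law of large numbers then gives $\widehat\Sigma\to\Sigma_\Delta$ in probability. By (5), the statistic defining $\mathcal C_\alpha$, evaluated at $\theta^*$, converges in distribution to $\chi^2_d$. □

## C The Iterative Implementation

This appendix is not needed for Theorem 1. The source paper computes its weights with an iterative filter, which need not find an exact minimizer of (2). We check that the filter, with the standard squared-projection scores, gives the same limit. The invariant used below is the usual one for this algorithm (Diakonikolas et al., 2017; Zhu et al., 2022; 2023).

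Given a threshold $\xi$, start from $c_i=1$ for all $i$ and repeat:

1. Set $w_i=c_i/\sum_jc_j$. If $\|\Sigma_w\|\le\xi$, return $\mu_w$.
2. Otherwise, take a top unit eigenvector $e$ of $\Sigma_w$ and put $t_i=\{e^\top(z_i-\mu_w)\}^2$.
3. Replace each $c_i$ by $c_i(1-t_i/t_{\max})$, where $t_{\max}=\max_{j:c_j>0}t_j$.

**Proposition 1.** *Let Assumption 1 hold, with $n\to\infty$, $n/N\to0$ and $|\mathcal O|=o(N/n)$. If $\mathcal R$ is this filter with a fixed threshold $\xi>2\|\operatorname{Cov}\phi_{\theta^*}(X)\|$, then (5) holds.*

*Proof.* Only Step 2 changes. Keep its notation and put $\epsilon=2\epsilon_*$. As in the proof of Corollary 1, $S\to\operatorname{Cov}\phi_{\theta^*}(X)$ in probability. So there is a constant $\rho<1/2$ such that $\|S\|\le\rho\xi$ with probability tending to one. Work on this event, with $n$ large enough that $\epsilon\le1/4$ and $(\rho+36\epsilon)/(1-\epsilon)\le1/2$.

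We show by induction that

$$
\sum_{i\notin\mathcal O}(1-c_i)\le\sum_{i\in\mathcal O}(1-c_i). \tag{7}
$$

This holds at the start. Since $0\le c_i\le1$, it implies $\sum_ic_i\ge N-2|\mathcal O|$, and hence $w\in\Delta_{N,\epsilon}$.

If the filter does not stop, then $\|S\|\le\rho\|\Sigma_w\|$, and (4) gives $\|\mu_w-\bar x\|^2\le36\epsilon\|\Sigma_w\|$. Consequently

$$
\sum_{i\notin\mathcal O}w_it_i\le\frac{\sum_i\{e^\top(x_i-\mu_w)\}^2}{N(1-\epsilon)}\le\frac{\|S\|+\|\mu_w-\bar x\|^2}{1-\epsilon}\le\frac12\|\Sigma_w\|=\frac12\sum_iw_it_i .
$$

The update lowers each $c_i$ by an amount proportional to $w_it_i$. It therefore removes at least as much mass from $\mathcal O$ as from its complement, which preserves (7).

Each update sets a positive $c_i$ to zero, so the filter stops after at most $N$ updates. At that point (4) gives $\|\mu_w-\bar x\|\le6\sqrt{\epsilon\xi}=o(n^{-1/2})$. The left side of (6) is thus again $o_P(1)$, and Step 3 applies unchanged. □
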